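# Identification Robust Subset Tests on Risk Prices: Staircase Hypotheses and Estimated Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive sharp bounds for the subset factor Anderson–Rubin (sFAR) statistic in affine term structure models with $N$ returns and $K$ possibly weak factors. Kleibergen and Kong (2025) obtain a $\chi^2$ bound when the hypothesis fixes a complete row of the matrix of risk prices and the covariance matrix is a Kronecker product. We prove a noncentral $\chi^2$ bound with $K(N-K)+q$ degrees of freedom for every hypothesis that fixes $q$ elements in a staircase pattern, such as one element, a block or a triangle. Up to changes of basis, no other linear hypothesis has this property. We then remove the Kronecker assumption, which the model violates because its innovations are estimated. The resulting test has correct asymptotic size at every strength of identification. We also give a sharp finite sample bound with unknown error covariance.

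## 1 Introduction

In dynamic affine term structure models, a $K\times K$ matrix determines how the prices of risk move with the factors. Many economic questions are restrictions on this matrix. Bauer (2018) studies zero restrictions on its elements, and the single forecasting factor of Cochrane and Piazzesi (2005) corresponds to rank one. Adrian et al. (2013) estimate the matrix by regressions, but Wald tests based on their estimator are unreliable when some factor loadings are small.

Projection (Dufour and Taamouti, 2005) gives valid but conservative tests on part of a weakly identified parameter. For homoskedastic instrumental variables regression, Guggenberger et al. (2012) show that the Anderson–Rubin test remains valid when one degree of freedom is subtracted per nuisance parameter. Guggenberger et al. (2019) and Hoekstra and Windmeijer (2026) lower the critical value by conditioning, and Guggenberger et al. (2024) switch to a two-step procedure when the covariance matrix is far from a Kronecker product structure (KPS). These papers treat one equation, where the null hypothesis is a single rank condition. Inoue et al. (2025) study the subset test under heteroskedasticity, but the subtraction is not valid in every linear moment model; see Lee (2014) and Proposition 3.2 below.

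Our starting point is Proposition 5.2 of Kleibergen and Kong (2025), henceforth KK, numbered as in their arXiv version. It bounds the limit law of the sFAR statistic by $\chi^2(K(N-K+1))$. The hypothesis fixes a complete row, which is again a single rank condition. KK remark that columns can be treated similarly, and they reach individual elements by projection. Their bound also requires that the covariance matrix of the regression estimator has a KPS.

We improve this result in three ways.

1. We determine all linear hypotheses for which the statistic obeys a noncentral $\chi^2$ bound with the usual degrees of freedom (Proposition 3.1). For one element, the degrees of freedom fall to $K(N-K)+1$.
2. We show that, for $N>K$, the KPS holds in the term structure model only if all loadings are zero (Proposition 2.1). We give critical values that do not need it (Proposition 4.1).
3. For the likelihood ratio form of the statistic, we obtain a sharp finite sample bound for hypotheses on the risk neutral dynamics (Proposition 5.1).

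The first result draws on two ideas from geometry. Lee et al. (2025) study when sets defined by nested rank conditions are minimal submanifolds. The preprint arXiv:2612.42586 proves minimality by exhibiting an orthonormal basis of rank-one directions along which the set contains line segments. Our Lemma A.2 uses the same device. Lemma A.1 is a form of the Laplacian comparison between a distance process and a Bessel process; see Thompson (2016) for smooth submanifolds. Andrews and Mikusheva (2016) also bound minimum distance statistics geometrically, through the maximal curvature, which is unbounded here.

Section 2 sets out the model. Section 3 characterizes the hypotheses that admit the bound. Section 4 removes the KPS, Section 5 treats finite samples, and Section 6 concludes.

We write $U\preceq V$ if $P(U>x)\le P(V>x)$ for all $x$. The noncentral $\chi^2$ law with noncentrality $\delta^2$ is $\chi^2(\nu,\delta^2)$, and $\chi^2(0)=0$. Matrix square roots are symmetric, and $\|\cdot\|$ is the Frobenius norm.

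## 2 The term structure model and its regression estimator

For $t=0,\dots,T-1$, the $K$ factors and $N\ge K$ excess returns satisfy
$$X_{t+1}=\mu+\Phi_1X_t+v_{t+1},\qquad R_{t+1}=c+\beta\Lambda X_t+\beta v_{t+1}+e_{t+1}.\tag{2.1}$$
Here $\Lambda$ is the matrix that KK call $\Lambda_1$. No rank condition is imposed on $\beta$.

**Assumption 2.1.** *The factors are stationary. The vectors $(v_t',e_t')'$ are i.i.d. $N(0,\operatorname{diag}(\Sigma_v,\Sigma_e))$ and independent of $X_0$, with $\Sigma_v,\Sigma_e$ positive definite.*

Let $\hat\Phi_1$ and $\hat v_{t+1}$ be the least squares slope and residuals of the autoregression, and let $\bar X_t$ be the demeaned factors. Regress $R_{t+1}$ on a constant, $\bar X_t$ and $\hat v_{t+1}$, and call the slopes $\hat\Phi=(\hat d,\hat\beta)$. The second moment matrix of $(\bar X_t',\hat v_{t+1}')'$ is $\hat W=\operatorname{diag}(\hat Q,\hat\Sigma_v)$, where $\hat Q\to_pQ=\operatorname{var}(X_t)$.

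The demeaned innovation equals $\hat v_{t+1}+(\hat\Phi_1-\Phi_1)\bar X_t$. Therefore
$$\hat\Phi=\beta\,(\Lambda+T^{-1/2}\eta_T,\ I_K)+T^{-1/2}E_T,\tag{2.2}$$
with $\eta_T=\sqrt T(\hat\Phi_1-\Phi_1)$ and $E_T=T^{-1/2}\sum_te_{t+1}(\bar X_t',\hat v_{t+1}')\hat W^{-1}$.

**Proposition 2.1.** *Under Assumption 2.1, the asymptotic covariance matrix of $\sqrt T\operatorname{vec}(\hat\Phi-\beta(\Lambda,I_K))$ is*
$$\operatorname{diag}\big(Q^{-1}\otimes(\Sigma_e+\beta\Sigma_v\beta'),\ \Sigma_v^{-1}\otimes\Sigma_e\big).$$
*If $N>K$, it is the Kronecker product of a $2K\times2K$ and an $N\times N$ matrix only when $\beta=0$.*

*Proof.* Given the factors, $\operatorname{vec}E_T\sim N(0,\hat W^{-1}\otimes\Sigma_e)$. The matrix $\eta_T$ is a function of the factors, and $\operatorname{vec}\eta_T\to_dN(0,Q^{-1}\otimes\Sigma_v)$. The two limits are thus independent, which gives the formula. A KPS makes $\beta\Sigma_v\beta'$ proportional to $\Sigma_e$. Since its rank is below $N$, it must be zero. ∎

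## 3 Identification robust tests of staircase hypotheses

Consider $q\ge1$ linear restrictions,
$$H_0:\ \Lambda\in\mathcal H=\Lambda^0+\mathcal L,\qquad\mathcal L=\{\Delta:F\operatorname{vec}\Delta=0\},$$
where $F$ is $q\times K^2$ of rank $q$. Put $\nu=K(N-K)+q$.

For positive definite $\Psi$ ($2K\times2K$) and $\Sigma$ ($N\times N$), let $A(\Lambda)=(I_K,-\Lambda')'$ and $\Omega(\Lambda)=A(\Lambda)'\Psi A(\Lambda)$. For an $N\times2K$ matrix $Y$, define
$$D^2(Y)=\inf_{\Lambda\in\mathcal H}\operatorname{tr}\big[\Omega(\Lambda)^{-1}A(\Lambda)'Y'\Sigma^{-1}YA(\Lambda)\big].\tag{3.1}$$
The sFAR statistic is $D^2(\sqrt T\hat\Phi)$, computed with estimates $\hat\Psi,\hat\Sigma$. When $\mathcal H$ fixes a row, it is the sum of $K$ characteristic roots studied by KK.

By generalized least squares, the trace in (3.1) equals the minimum over $b$ of the squared norm of $Y-b(\Lambda,I_K)$, for the inner product $\operatorname{tr}(\Psi^{-1}Y_1'\Sigma^{-1}Y_2)$. So $D$ is the distance to the cone
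$$\mathcal S=\text{closure of }\{b(\Lambda,I_K):b\in\mathbb R^{N\times K},\ \Lambda\in\mathcal H\}.$$

**Definition 3.1.** For $0\le k_1\le\dots\le k_m\le K$, let $\mathcal Z$ be the space of $m\times K$ matrices whose $i$-th row begins with $k_i$ zeros. A *staircase space* of shape $(k_1,\dots,k_m)$ is a space $P_1\mathcal ZP_2$ with $P_1,P_2$ nonsingular. We call $\mathcal H$ a *staircase hypothesis* if $\mathcal L$ is a staircase space.

Equivalently, there are a basis $a_1,\dots,a_K$ of $\mathbb R^K$ and subspaces $V_1\supseteq\dots\supseteq V_K$ such that
$$\mathcal L=\Big\{\sum_ia_iw_i':w_i\in V_i\Big\},\qquad\sum_i\dim V_i=K^2-q.\tag{3.2}$$
Examples are hypotheses that fix one element, part of a row or column, a block, a row together with a column, or all elements below the diagonal.

**Proposition 3.1.** *Let $\operatorname{vec}Y\sim N(\operatorname{vec}M,\Psi\otimes\Sigma)$.*

*(a) If $\mathcal H$ is a staircase hypothesis, then for all $\Psi$, $\Sigma$ and $M$,*
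$$D^2(Y)\preceq\chi^2\big(\nu,D^2(M)\big).\tag{3.3}$$
*In particular, $D^2(Y)\preceq\chi^2(\nu)$ when $M=\tau b(\Lambda,I_K)$ with $\Lambda\in\mathcal H$. If $b$ has full column rank, $\chi^2(\nu)$ is the limit law as $\tau\to\infty$.*

*(b) Conversely, suppose (3.3) holds for all $\Psi$, $\Sigma$ and all $M=b(\Lambda,I_K)$ with $b$ and $\Lambda$ unrestricted. Then $\mathcal H$ is a staircase hypothesis.*

*(c) The bound (3.3) also holds for $\mathcal H=\{\Lambda:\operatorname{rank}\Lambda\le r\}$, $r<K$, with $q=(K-r)^2$.*

*Proof.* See the Appendix.

The bound of KK is the case of one row with $D(M)=0$. For one element, the statistic is the minimum of their row statistic over the other $K-1$ elements of that row, so only the critical value changes. With $N=K=3$, as in their Figure 8, the 5% critical value under a KPS falls from 7.81 to 3.84. Under strong identification this shortens confidence intervals by 30%.

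Part (b) concerns the noncentral bound, which is the one needed in Section 4. Outside the staircase class the central bound can fail too, even for a subset of the elements of $\Lambda$ and under an exact KPS.

**Proposition 3.2.** *Let $N=K=3$ and let $\mathcal H$ fix the diagonal of $\Lambda$, so that $\nu=3$. There is a sequence of null parameters $(M,\Psi,\Sigma)$ along which*
$$\liminf P(D^2(Y)>x)\ge P(\chi^2(4)>x)\quad\text{for all }x.$$
*The nominal 5% test therefore has size above 9.8%.*

*Proof.* See the Appendix.

Replacing $Y=(Y_1,Y_2)$ by $(Y_1-Y_2\Lambda_*,Y_2)$ for a suitable $\Lambda_*$ makes $\Psi$ block diagonal and only shifts $\Lambda^0$. Both negative results thus apply to block diagonal $\Psi$ when the hypothesized values may vary.

## 4 Sub-vector testing without a Kronecker product structure

By (2.2), estimating the innovations amounts to perturbing $\Lambda$ at random. Given the perturbation, the errors have a KPS but the null hypothesis is slightly false. The noncentral bound controls the effect of this violation. The perturbed matrix is the analogue of the ex post risk premium of Shanken (1992).

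**Assumption 4.1.** *Equation (2.2) holds for bounded sequences $(\beta,\Lambda)=(\beta_T,\Lambda_T)$ and random matrices $E_T,\eta_T$ such that*
$$(\operatorname{vec}E_T,\operatorname{vec}\eta_T)\to_dN\big(0,\operatorname{diag}(\Psi\otimes\Sigma,\Gamma)\big).$$
*The matrices $\Psi,\Sigma$ are positive definite and $\Gamma$ is positive semidefinite. They have consistent estimators $\hat\Psi,\hat\Sigma,\hat\Gamma$ with the same properties.*

The KPS assumption of KK is the special case in which $E_T$ is the whole estimation error and $\Gamma=0$.

By the proof of Proposition 2.1, Assumption 2.1 implies Assumption 4.1 for every bounded sequence $(\beta_T,\Lambda_T)$. One takes $\hat\Psi=\hat W^{-1}$, $\hat\Gamma=\hat Q^{-1}\otimes\hat\Sigma_v$, and the residual covariance matrix as $\hat\Sigma$. Since $\Gamma$ is unrestricted, Assumption 4.1 also allows conditionally heteroskedastic factor innovations.

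Partition $\Psi$ into $K\times K$ blocks $\Psi_X,\Psi_{XV},\Psi_{VX},\Psi_V$. Choose $\rho_T\to0$ with $T\rho_T\to\infty$, for example $\rho_T=T^{-1/2}$, and set
$$\hat B=\hat\beta'\hat\Sigma^{-1}\hat\beta+\rho_T\hat\Psi_V,\qquad\hat\Lambda=\hat B^{-1}(\hat\beta'\hat\Sigma^{-1}\hat d+\rho_T\hat\Psi_{VX}).$$
Let $\hat\omega_1\ge\dots\ge\hat\omega_q$ be the roots of
$$\big|\,\omega\,F(\hat\Omega(\hat\Lambda)\otimes\hat B^{-1})F'-F\hat\Gamma F'\,\big|=0.$$
Finally, let $c_\alpha(\omega)$ be the $1-\alpha$ quantile of
$$\mathcal Q_\omega=\chi^2(K(N-K))+\sum_{j=1}^q(1+\omega_j)z_j^2,$$
where the $z_j$ are standard normal and all terms are independent.

**Proposition 4.1.** *Let Assumption 4.1 hold, let $\mathcal H$ be a staircase hypothesis, and let $\Lambda_T\in\mathcal H$. For every $\alpha\in(0,1)$,*
$$\limsup_{T\to\infty}P\big(\mathrm{sFAR}>c_\alpha(\hat\omega)\big)\le\alpha.$$
*If $\beta_T$ converges to a matrix of full column rank, the rejection probability converges to $\alpha$.*

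*Proof.* See the Appendix.

Because the sequences are arbitrary, the asymptotic level holds uniformly over bounded sets of $(\beta,\Lambda)$. This covers any mixture of strong, weak and unspanned factors. The estimator $\hat\Lambda$ need not be consistent: the ridge terms ensure that, in the limit, its error can only raise the critical value. If $\hat\Gamma=0$, the critical value is that of $\chi^2(\nu)$.

The correction can be large. With one strong factor, $\mathrm{sFAR}\to_d\mathcal Q_\omega$ under Assumption 2.1 and the null, where
$$\omega=\frac{\Sigma_v\,\beta'\Sigma_e^{-1}\beta}{1+Q\Lambda^2/\Sigma_v}.$$
With the estimators above and uncorrected $\chi^2(\nu)$ critical values, the limiting null rejection probability therefore tends to one as the pricing errors shrink. KK instead use a Kronecker approximation to the whole covariance matrix. We do not compute the size of that version, but by Proposition 2.1 their assumption fails when $N>K$ and $\beta\neq0$.

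### 4.1 Power of the test

**Proposition 4.2.** *Under Assumption 4.1, let $\beta_T\to\beta$ of full column rank, $\Lambda_T\to\Lambda$ and $\sqrt TF\operatorname{vec}(\Lambda_T-\Lambda^0)\to h$. If $q=1$, the limiting power is at least $P(\chi^2(\nu,m^2)>c_\alpha(0))$, where*
$$m^2=\frac{h^2}{F\big[\Omega(\Lambda)\otimes(\beta'\Sigma^{-1}\beta)^{-1}+\Gamma\big]F'}.$$

*Proof.* See the Appendix.

The lower bound is the local power of the efficiently weighted overidentification test of the restricted model, which presumes strong identification. For one element, robustness thus costs no local power relative to that test. We make no such claim for $q>1$, where the weights may be unequal.

## 5 A finite sample bound

Kleibergen et al. (2023) stress that estimating $\Sigma_e$ matters unless $N$ is small relative to $T$. This effect can be handled exactly for the ex post matrix $\Lambda^*=\Lambda+\hat\Phi_1-\Phi_1$.

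The autoregressive matrix under the risk neutral measure is $\Phi^{\mathbb Q}=\Phi_1-\Lambda=\hat\Phi_1-\Lambda^*$. So the hypothesis $\Phi^{\mathbb Q}\in\Phi^0+\mathcal L$ says that $\Lambda^*$ lies in $\mathcal H=\hat\Phi_1-\Phi^0+\mathcal L$, a set which is fixed given the factors.

Let $S_e$ be the matrix of residual sums of squares and products. With $\hat\Psi=\hat W^{-1}$, define
$$\mathrm{LR}=\inf_{\Lambda\in\mathcal H}\det\big[I_K+T\hat\Omega(\Lambda)^{-1}(\hat d-\hat\beta\Lambda)'S_e^{-1}(\hat d-\hat\beta\Lambda)\big].$$

**Proposition 5.1.** *In (2.1), let the $e_t$ be i.i.d. $N(0,\Sigma_e)$, with $\Sigma_e$ positive definite, and independent of the factors. Let $\hat W$ be nonsingular and $n=T-2K-1\ge N$. Suppose that $\mathcal L$ is a staircase space of shape $(k_1,\dots,k_K)$, and put $k_i=K$ for $i>K$. If $\Lambda^*\in\mathcal H$, then, given the factors,*
$$\mathrm{LR}\preceq\prod_{i=1}^N\Big(1+\frac{\chi^2(k_i)}{\chi^2(n-N+i)}\Big),\tag{5.1}$$
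*where all $\chi^2$ variables are independent. The right side is the limit law when $\beta=\tau b$, $b$ has full column rank and $\tau\to\infty$.*

*Proof.* See the Appendix.

Stationarity is not required, so the factors may have unit roots. For a single rank condition, bounds of this kind go back to Schott (1984). The product in (5.1) is the classical step-down factorization for nested linear models; see Andersson et al. (1993).

## 6 Conclusion

The sFAR statistic obeys the noncentral $\chi^2$ bound with the usual degrees of freedom for a linear hypothesis exactly when that hypothesis is a staircase. This gives sharp tests on single risk prices and on blocks. It also gives a valid test when the innovations are estimated, a case that the Kronecker assumption excludes.

The errors $E_T$ must still have a KPS, as they do when the pricing errors are conditionally homoskedastic. We also leave open which hypotheses outside the staircase class satisfy the central bound alone.

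## A Appendix: Proofs

### A.1 Intermediate results for the proof of Proposition 3.1

We write $\nabla^2$ for the Laplacian.

**Lemma A.1.** *Let $\mathcal S\subset\mathbb R^n$ be closed and nonempty, with distance function $D$, and let $1\le\nu\le n$. Suppose that every point of $\mathcal S$ lies on $n-\nu$ mutually orthogonal lines contained in $\mathcal S$. Then $D^2(y+Z)\preceq\chi^2(\nu,D^2(y))$ for all $y$, where $Z\sim N(0,I_n)$.*

*Proof.* Let $g$ be bounded, nondecreasing and Lipschitz on $[0,\infty)$. For $r\in\mathbb R^\nu$ and $Z_\nu\sim N(0,I_\nu)$, define
$$u(t,y)=Eg\big(D(y+\sqrt tZ)\big),\qquad U(t,r)=Eg\big(\|r+\sqrt tZ_\nu\|\big)=\bar u(t,\|r\|).$$
Both $u$ and $U$ are bounded and continuous for $t\ge0$. For $t>0$ they are smooth and are annihilated by $\partial_t-\frac12\nabla^2$. The function $\bar u(t,\cdot)$ is nondecreasing. It suffices to prove $u(1,y)\le\bar u(1,D(y))$.

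Suppose this fails at some $y$. For small $\epsilon>0$, the function
$$f(t,y)=u(t,y)-\bar u(t,D(y))-\epsilon\big(\|y\|^2+(n+1)t\big)$$
then attains a positive maximum over $[0,1]\times\mathbb R^n$ at some $(t_0,y_0)$. Since $f(0,\cdot)\le0$, we have $t_0>0$.

Let $m$ be a point of $\mathcal S$ nearest to $y_0$. Choose orthonormal coordinates whose first $n-\nu$ axes are parallel to the lines through $m$. Let $\pi$ be the projection on the other $\nu$ coordinates.

The vector $y_0-m$ is orthogonal to the lines, so $D(y_0)=\|\pi(y_0-m)\|$. Moreover $D(y)\le\|\pi(y-m)\|$ on each coordinate line through $y_0$. For the first $n-\nu$ axes, compare $y$ with $m+(y-y_0)\in\mathcal S$. For the others, compare $y$ with $m$.

Define $\tilde f$ like $f$, with $U(t,\pi(y-m))$ in place of $\bar u(t,D(y))$. It is smooth for $t>0$. We have $\tilde f\le f$ on the coordinate lines through $y_0$, and $\tilde f(t,y_0)=f(t,y_0)$ for all $t$. Hence $\nabla^2\tilde f\le0\le\partial_t\tilde f$ at $(t_0,y_0)$. This contradicts $(\partial_t-\frac12\nabla^2)\tilde f=-\epsilon$. ∎

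**Lemma A.2.** *For the hypotheses in Proposition 3.1(a) and (c), every point of $\mathcal S$ lies on $2NK-\nu$ mutually orthogonal lines contained in $\mathcal S$.*

*Proof.* Consider first a staircase hypothesis and a point $m=b(\Lambda,I_K)$, with $\Lambda\in\mathcal H$ and $b$ of full column rank. By (3.2),
$$\Lambda+aw'\in\mathcal H\quad\text{whenever }a\in\operatorname{span}(a_1,\dots,a_i),\ w\in V_i.\tag{A.1}$$
Gram–Schmidt preserves these spans, so we may assume that the vectors $o_i=ba_i$ are $\Sigma^{-1}$-orthogonal. Extend them to a $\Sigma^{-1}$-orthogonal basis $o_1,\dots,o_N$, and put $V_i=\{0\}$ for $i>K$. The spaces
$$\mathcal T_i=\{o_i(c'\Lambda+w',\ c'):c\in\mathbb R^K,\ w\in V_i\}$$
are mutually orthogonal. Their dimensions add up to $NK+K^2-q=2NK-\nu$.

We claim that $m+\mathcal T_i\subset\mathcal S$. For $i>K$, the elements of $m+\mathcal T_i$ are $(b+o_ic')(\Lambda,I_K)$. For $i\le K$ and $c'a_i\ne-1$,
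$$m+o_i(c'\Lambda+w',\ c')=b(I_K+a_ic')\Big(\Lambda+\frac{a_iw'}{1+c'a_i},\ I_K\Big)\in\mathcal S.$$
The case $c'a_i=-1$ follows because $\mathcal S$ is closed. Orthonormal bases of the $\mathcal T_i$ now give the lines.

Such points $m$ are dense in $\mathcal S$. Any other point is a limit of them, and the orthonormal directions converge along a subsequence. The limiting lines lie in $\mathcal S$.

For the rank hypothesis, take $\Lambda$ of rank exactly $r$; these matrices are dense in $\mathcal H$. Let $a_1,\dots,a_r$ span its column space. Put $V_i=\mathbb R^K$ for $i\le r$, and let $V_i$ be its row space for $r<i\le K$. Then (A.1) holds and $\sum_i\dim V_i=K^2-(K-r)^2$, so the same argument applies. ∎

### A.2 Proof of Proposition 3.1

The two lemmas give (3.3) in parts (a) and (c).

Near a point $m=b(\Lambda,I_K)$ with $\Lambda\in\mathcal H$ and $b$ of full column rank, $b$ and $\Lambda$ can be recovered smoothly from the point. For linear $\mathcal H$, the set $\mathcal S$ is therefore a smooth manifold of codimension $\nu$ near $m$. Since $\mathcal S$ is a cone, $\mathcal S-\tau m$ converges to the tangent space as $\tau\to\infty$. This gives the limit law in (a).

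We prove (b) in four steps. Let $p=\dim\mathcal L$. The case $p=0$ is trivial. The map $(d,b)\mapsto(d-b\Lambda^0,b)$ reduces the problem to $\Lambda^0=0$.

Take $\Sigma=I_N$, nonsingular $K\times K$ matrices $P_1,P_2$, and any $K\times K$ matrix $C$. Use the coordinates
$$(z,x)=(dP_2,\ bP_1^{-1}+dP_2C),$$
and choose $\Psi$ so that the noise is standard normal in them. The matrix $b(\Lambda,I_K)$ becomes $bP_1^{-1}(\Delta,I_K+\Delta C)$, with $\Delta=P_1\Lambda P_2$. When $I_K+\Delta C$ is nonsingular, this point is
$$(xG,\ x),\qquad G=(I_K+\Delta C)^{-1}\Delta.\tag{A.2}$$
The null hypothesis is $\Delta\in\mathcal L_*=P_1\mathcal LP_2$. Let $\Delta_1,\dots,\Delta_p$ be an orthonormal basis of $\mathcal L_*$, and let $\Pi$ be the orthogonal projector on $\mathcal L_*$.

**Step 1: the mean curvature vanishes.** Let $J=(I_K,0)'$ and $m=(0,J)$. Near $m$, (A.2) parametrizes $\mathcal S$ by $(x,\Delta)$, and its derivative at $(J,0)$ is an isometry. It is linear in $x$, and $G=\Delta-\Delta C\Delta+O(\|\Delta\|^3)$. The trace of the second fundamental form at $m$ is therefore
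$$H=\Big(-2J\,(I-\Pi)\Big[\sum_j\Delta_jC\Delta_j\Big],\ 0\Big).$$

We use the following standard fact (Ambrosio and Soner, 1996, Section 3). The function $D^2$ is smooth near $m$. For a small normal vector $\zeta$, its Hessian at $m+\zeta$ has the eigenvalue $2$ with multiplicity $\nu$, and the eigenvalues $-2\kappa_j/(1-\kappa_j)$. Here the $\kappa_j$ are the eigenvalues of the second fundamental form paired with $\zeta$. Hence
$$\nabla^2D^2(m-sH)=2\nu+2s\|H\|^2+O(s^2).$$

For small $s>0$, the point $y=m-sH$ has the form (A.2) for some unrestricted $\Delta$. So (3.3) applies to $M=y/\epsilon$. Taking expectations and using the homogeneity of $D$ gives
$$ED^2(y+\epsilon Z)\le D^2(y)+\nu\epsilon^2.$$
As $D^2$ is smooth near $y$ and grows at most quadratically, letting $\epsilon\to0$ gives $\nabla^2D^2(y)\le2\nu$. Thus $H=0$, that is,
$$\sum_j\Delta_jC\Delta_j\in\mathcal L_*\quad\text{for all }C.\tag{A.3}$$

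**Step 2: a symmetry of the projector.** Define the linear map $\tilde\Pi(C)=\sum_j\Delta_jC'\Delta_j$. Its entries are $\tilde\Pi_{ik,lm}=\Pi_{im,lk}$, so $\operatorname{tr}\tilde\Pi=\|\tilde\Pi\|^2=p$. By (A.3), $\Pi\tilde\Pi=\tilde\Pi$. Therefore
$$\|\Pi-\tilde\Pi\|^2=2p-2\operatorname{tr}(\Pi\tilde\Pi)=0.$$
So $\Pi_{ik,lm}$ is symmetric in $(k,m)$. Because $\Pi$ is a symmetric matrix, it is also symmetric in $(i,l)$. Hence $\Pi=\sum_rS_r\otimes T_r$ with symmetric $S_r,T_r$, where the first factor acts on the row index.

Let $\mathsf X=X_0\otimes I$ and $\mathsf Y=I\otimes Y_0$, with $X_0,Y_0$ symmetric. Transposition gives $\operatorname{tr}(S_rX_0S_s)=\operatorname{tr}(S_rS_sX_0)$, and so
$$\operatorname{tr}(\Pi\mathsf X\Pi\mathsf Y)=\operatorname{tr}(\Pi^2\mathsf X\mathsf Y)=\operatorname{tr}(\Pi\mathsf X\mathsf Y).\tag{A.4}$$
This holds for every choice of $P_1,P_2$.

**Step 3: a splitting property.** Fix subspaces $U,V\subset\mathbb R^K$. Let $X_0,Y_0$ be the orthogonal projectors on $U^\perp,V^\perp$. Let the columns of the $K^2\times p$ matrix $L$ be a basis of $\mathcal L$, and put
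$$\phi(s,t)=\log\det(L'e^{s\mathsf X+t\mathsf Y}L).$$
Differentiation gives $\partial_s\partial_t\phi=\operatorname{tr}(\Pi\mathsf X\mathsf Y)-\operatorname{tr}(\Pi\mathsf X\Pi\mathsf Y)$, where $\Pi$ now projects on $e^{sX_0/2}\mathcal Le^{tY_0/2}$. This is zero by (A.4). Hence
$$\phi(t,t)+\phi(0,0)=\phi(t,0)+\phi(0,t).\tag{A.5}$$

Let $\mathsf Z$ be symmetric with eigenvalues in $\{0,1,2\}$. Let $\mathcal L_j$ be the intersection of $\mathcal L$ with the sum of the eigenspaces for eigenvalues at most $j$. Take a basis adapted to $\mathcal L_0\subseteq\mathcal L_1\subseteq\mathcal L$, and apply $e^{t(\mathsf Z-jI)/2}$ to the vectors added at stage $j$. As $t\to\infty$, the results converge to linearly independent vectors. Thus
$$\log\det(L'e^{t\mathsf Z}L)=t\,(2p-\dim\mathcal L_0-\dim\mathcal L_1)+O(1).$$

Apply this in (A.5) with $\mathsf Z=\mathsf X+\mathsf Y$, $\mathsf X$ and $\mathsf Y$. Writing $\mathcal L_X=\mathcal L\cap\ker\mathsf X$ and $\mathcal L_Y=\mathcal L\cap\ker\mathsf Y$, we get
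$$\dim(\mathcal L\cap\ker\mathsf X\mathsf Y)=\dim\mathcal L_X+\dim\mathcal L_Y-\dim(\mathcal L_X\cap\mathcal L_Y).$$
Hence $\mathcal L\cap\ker\mathsf X\mathsf Y=\mathcal L_X+\mathcal L_Y$. In words:

> If an element of $\mathcal L$ is the sum of a matrix with columns in $U$ and a matrix with rows in $V$, then both summands can be chosen in $\mathcal L$.

The summands of two such decompositions differ by a matrix with columns in $U$ and rows in $V$.

**Step 4: the staircase.** Splitting writes an element of $\mathcal L$ of rank $r\ge2$ as a sum of two elements of $\mathcal L$, of ranks at most $1$ and $r-1$. So $\mathcal L$ is spanned by rank-one matrices.

Put $V(a)=\{w:aw'\in\mathcal L\}$. We show that these spaces are totally ordered by inclusion. Suppose instead that $w_1\in V(u_1)\setminus V(u_2)$ and $w_2\in V(u_2)\setminus V(u_1)$. Split
$$u_1w_1'+u_2w_2'=(u_1+u_2)w_1'+u_2(w_2-w_1)'$$
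with $U=\operatorname{span}(u_1+u_2)$ and $V=\operatorname{span}(w_2-w_1)$. For some $\theta$, we find $(u_1+u_2)((1-\theta)w_1+\theta w_2)'\in\mathcal L$. Subtracting multiples of $u_1w_1'$ and $u_2w_2'$ gives
$$\theta u_1w_2'+(1-\theta)u_2w_1'\in\mathcal L.$$
Split this with $U=\operatorname{span}(u_1)$ and $V=\operatorname{span}(w_1)$. Since $u_1w_1'\in\mathcal L$, both displayed terms lie in $\mathcal L$. This forces $\theta=0$ and $\theta=1$, a contradiction.

Now choose successively $a_i\notin\operatorname{span}(a_1,\dots,a_{i-1})$ so that $V_i=V(a_i)$ is as large as possible. Then $V_1\supseteq\dots\supseteq V_K$. Let $aw'\in\mathcal L$ be nonzero, and let $i$ be the first index with $a\in\operatorname{span}(a_1,\dots,a_i)$. Then $w\in V(a)\subseteq V_i$, so $aw'$ has the form in (3.2). This proves (3.2). ∎

### A.3 Proof of Proposition 3.2

Use the coordinates of (A.2). The hypothesis becomes $\pi_k'\Delta\gamma_k=0$ for $k=1,2,3$, where the $\pi_k'$ are the rows of $P_1^{-1}$ and the $\gamma_k$ are the columns of $P_2^{-1}$. These can be any two bases of $\mathbb R^3$.

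Since $\Delta=G(I-CG)^{-1}$, every $(z,x)\in\mathcal S$ with $x$ nonsingular satisfies
$$\pi_k'\,G\operatorname{adj}(I-CG)\,\gamma_k=0,\qquad k=1,2,3,\qquad G=x^{-1}z.\tag{A.6}$$
Let $C=\tau^2\operatorname{diag}(J_2,0)$, where $J_2$ is the rotation of the plane by a right angle. Write $G_\circ$ for the upper left $2\times2$ block of $G$.

Consider first the linearly dependent vectors
$$\gamma_k'=(1,0,0),\ (0,1,0),\ (1,1,0),\qquad\pi_k'=(0,1,0),\ (1,0,0),\ (1,-1,0).$$
For them, (A.6) says that
$$G_\circ\operatorname{adj}(I_2-\tau^2J_2G_\circ)=G_\circ+\tau^2\det(G_\circ)J_2$$
is a multiple of $I_2$. Then $G_\circ=\theta_1I_2+\theta_2J_2$ with $\theta_2=-\tau^2(\theta_1^2+\theta_2^2)$. This implies $\|G_\circ\|\le\sqrt2/\tau^2$.

By compactness, for each $\tau$ we can perturb the vectors into two bases such that every solution of (A.6) with $\|G\|\le1$ has $\|G_\circ\|\le2/\tau^2$. Use these bases and the null mean $M=(0,\tau I_3)$.

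Fix the noise $Z=(Z_1,Z_2)$ and let $\tau\to\infty$. A point $(z,x)\in\mathcal S$ nearest to $M+Z$ is within $2\|Z\|$ of $M$. So $G=x^{-1}z=O(1/\tau)$ and $z=\tau G+O(1/\tau)$. The upper left block of $z$ therefore tends to zero. Hence $\liminf D^2(M+Z)$ is at least the sum of squares of four entries of $Z_1$. Fatou's lemma gives the claim, and $P(\chi^2(4)>7.815)\approx0.0986$. ∎

### A.4 Proof of Propositions 4.1 and 4.2

It suffices to argue along subsequences, so let $\beta_T\to\beta$ and $\Lambda_T\to\Lambda$. Put
$$\Omega=\Omega(\Lambda),\qquad B_T=\beta_T'\Sigma^{-1}\beta_T+\rho_T\Psi_V,\qquad\mathcal I_T=[F(\Omega\otimes B_T^{-1})F']^{-1}.$$
Since $B_T$ is bounded, so is $\mathcal I_T$. We may assume $\mathcal I_T\to\mathcal I$, which can be singular. Let $\omega_1\ge\dots\ge\omega_q$ be the eigenvalues of $\mathcal I^{1/2}F\Gamma F'\mathcal I^{1/2}$.

By Skorokhod's representation, we may assume that $(E_T,\eta_T,\hat\Psi,\hat\Sigma,\hat\Gamma)$ converges almost surely to $(E,\eta,\Psi,\Sigma,\Gamma)$. Here $E$ and $\eta$ are independent and normal. The order symbols below hold almost surely. Write $\xi=F\operatorname{vec}\eta$.

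**Step 1: the statistic.** Let $\Lambda_T\in\mathcal H$ and $M_T=\beta_T(\sqrt T\Lambda_T+\eta,\ \sqrt TI_K)$. Then $\sqrt T\hat\Phi=M_T+E+o(1)$, and $D(M_T+E)=O(1)$ because $\sqrt T\beta_T(\Lambda_T,I_K)\in\mathcal S$. The distance is Lipschitz, and the ratio of the estimated norm to the true norm tends to one uniformly. So
$$\mathrm{sFAR}=D^2(M_T+E)+o(1).$$
Given $\eta$, Proposition 3.1(a) yields $D^2(M_T+E)\preceq\chi^2(\nu,D^2(M_T))$.

**Step 2: the noncentrality.** Let $\Delta_T$ minimize $\operatorname{tr}(\Omega^{-1}\Delta'B_T\Delta)$ subject to $F\operatorname{vec}\Delta=\xi$. The minimum is $\xi'\mathcal I_T\xi=O(1)$, so $\Delta_T=O(\rho_T^{-1/2})$. Hence
$$\tilde\Lambda_T=\Lambda_T+T^{-1/2}(\eta-\Delta_T)$$
lies in $\mathcal H$ and tends to $\Lambda$. Since $M_TA(\tilde\Lambda_T)=\beta_T\Delta_T$, (3.1) gives
$$D^2(M_T)\le\operatorname{tr}\big[\Omega(\tilde\Lambda_T)^{-1}\Delta_T'B_T\Delta_T\big]=\xi'\mathcal I\xi+o(1).$$

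The mixture of $\chi^2(\nu,\xi'\mathcal I\xi)$ over $\xi$ is the law of $\chi^2(\nu-q)+\|z+\mathcal I^{1/2}\xi\|^2$, with independent $z\sim N(0,I_q)$. This is the law of $\mathcal Q_\omega$, which is continuous. By Fatou's lemma,
$$\limsup P(\mathrm{sFAR}>x)\le P(\mathcal Q_\omega>x)\quad\text{for all }x.\tag{A.7}$$

**Step 3: the critical value.** Uniformly in $a\in\mathbb R^K$,
$$\|(\hat\beta-\beta_T)a\|\le O\big((T\rho_T)^{-1/2}\big)\,(a'B_Ta)^{1/2}.$$
So $a'\hat Ba/a'B_Ta\to1$ uniformly in $a\ne0$.

Put $\hat\Lambda_*=\hat\Psi_V^{-1}\hat\Psi_{VX}$. Completing the square gives, for every $K\times K$ matrix $\Theta$,
$$\hat\Omega(\Theta)=\hat\Omega(\hat\Lambda_*)+(\Theta-\hat\Lambda_*)'\hat\Psi_V(\Theta-\hat\Lambda_*).$$
We have $\hat d-\hat\beta\Lambda_T=O(T^{-1/2})$ and $\hat B^{-1}\hat\beta'\hat\Sigma^{-1/2}=O(\rho_T^{-1/2})$. Therefore
$$\hat\Lambda-\hat\Lambda_*=\hat C(\Lambda_T-\hat\Lambda_*)+o(1),\qquad\hat C=\hat B^{-1}\hat\beta'\hat\Sigma^{-1}\hat\beta.$$

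The matrix $\hat\Psi_V^{1/2}\hat C\hat\Psi_V^{-1/2}$ is symmetric with eigenvalues in $[0,1]$. So $\hat C'\hat\Psi_V\hat C\le\hat\Psi_V$ in the positive semidefinite order. It follows that $\hat\Omega(\hat\Lambda)\le(1+o(1))\Omega$, and hence
$$[F(\hat\Omega(\hat\Lambda)\otimes\hat B^{-1})F']^{-1}\ge(1-o(1))\mathcal I_T.$$
Thus $\liminf\hat\omega_j\ge\omega_j$ for each $j$. The function $c_\alpha$ is continuous and nondecreasing in each argument, so $\liminf c_\alpha(\hat\omega)\ge c_\alpha(\omega)$. Apply (A.7) at $x=c_\alpha(\omega)-\epsilon$ and let $\epsilon\to0$. This proves the inequality in Proposition 4.1.

**Step 4: strong identification.** Let $\beta$ have full column rank and $\sqrt TF\operatorname{vec}(\Lambda_T-\Lambda^0)\to h$. Then $\hat\Lambda\to\Lambda$ and $\hat\omega\to\omega$.

The set $\mathcal S$ is smooth near $\beta(\Lambda,I_K)$, with tangent space $\{b(\Lambda,I_K)+(\beta\Delta,0):\Delta\in\mathcal L\}$. Passing to this space and minimizing over $b$ shows that sFAR converges to
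$$\min_{\Delta:\,F\operatorname{vec}\Delta=\xi+h}\big\|\Sigma^{-1/2}(EA(\Lambda)+\beta\Delta)\Omega^{-1/2}\big\|^2=J_0+\|z+\mathcal I^{1/2}(\xi+h)\|^2.$$
By restricted least squares, $J_0\sim\chi^2(K(N-K))$, $z\sim N(0,I_q)$ and $\xi$ are independent. For $h=0$ this is $\mathcal Q_\omega$, which completes the proof of Proposition 4.1.

For $q=1$ the limit is $J_0+(1+\omega)x$ with $x\sim\chi^2(1,m^2)$. The difference
$$1\{J_0+(1+\omega)x>c_\alpha(\omega)\}-1\{J_0+x>c_\alpha(0)\}$$
is nonnegative when $\omega x\ge c_\alpha(\omega)-c_\alpha(0)$ and nonpositive otherwise. Its mean is zero when $m=0$. The likelihood ratio of $\chi^2(1,m^2)$ to $\chi^2(1)$ increases in $x$, so its mean is nonnegative for every $m$. This proves Proposition 4.2. ∎

### A.5 Proof of Proposition 5.1

In the next lemma, $N$ and $K$ are arbitrary.

**Lemma A.3.** *Let $u$ be an $N\times K$ standard normal matrix, independent of the Wishart matrix $S\sim W_N(n,I_N)$, $n\ge N$. Let $C$ be a fixed $K\times N$ matrix and $\mathcal M$ a staircase space of shape $(k_1,\dots,k_N)$. Put*
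$$\mathcal G=\{\Delta(I_K+C\Delta)^{-1}:\Delta\in\mathcal M,\ \det(I_K+C\Delta)\ne0\}.$$
*Then $\inf_{G\in\mathcal G}\det[I_K+(u-G)'S^{-1}(u-G)]$ is stochastically bounded by the product in (5.1). The two laws are equal if $C=0$.*

*Proof.* We use induction on $N+K$. If $N=0$ or $K=0$, both sides equal one.

The space $\mathcal Z$ of Definition 3.1 is invariant under multiplication on either side by nonsingular upper triangular matrices. By the QR and RQ decompositions, $P_1$ and $P_2$ can therefore be taken orthogonal. After rotating, we may assume $\mathcal M=\mathcal Z$.

*Case $k_N=K$.* The last rows of $\Delta$ and $G$ vanish. Let $z'$ be the last row of $u$, and let $u_1,G_1,\Delta_1$ contain the other rows of $u,G,\Delta$. Then $G_1=\Delta_1(I+C_1\Delta_1)^{-1}$, where $C_1$ contains the first $N-1$ columns of $C$.

Partition $S$ conformably, with last diagonal element $s$ and Schur complement $S_{11\cdot2}$. Put
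$$\Theta=I_K+zz'/s,\qquad\tilde u=(u_1-S_{12}z'/s)\Theta^{-1/2},\qquad\tilde G=G_1\Theta^{-1/2}.$$
Partitioned inversion shows that the determinant equals
$$\det\Theta\cdot\det\big[I_K+(\tilde u-\tilde G)'S_{11\cdot2}^{-1}(\tilde u-\tilde G)\big].$$
Here $\det\Theta=1+\chi^2(K)/\chi^2(n)$.

Given $(z,s)$, we have $S_{12}\sim N(0,sI_{N-1})$. So $\tilde u$ is standard normal and independent of $S_{11\cdot2}\sim W_{N-1}(n-1,I)$. The matrix $\tilde G$ ranges over the set built from $\Theta^{1/2}C_1$ and the staircase space $\{\Delta_1\Theta^{-1/2}\}$, whose shape is $(k_1,\dots,k_{N-1})$. Apply the induction hypothesis given $(z,s)$.

*Case $k_N<K$.* The last column of $\Delta$ is free. Write $u=(u_1,x)$, where $x$ is the last column. Let $c'$ be the last row of $C$, and let $C_1$ contain its other rows. Let $\mathcal M_1$ be the space formed by the first $K-1$ columns of the elements of $\mathcal M$; it has the same shape. The matrix $\Xi=I_N-xc'$ is almost surely nonsingular.

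Given $x$, put $\tilde C=C_1\Xi^{-1}$. Take any $G_1=\tilde\Delta(I+\tilde C\tilde\Delta)^{-1}$ with $\tilde\Delta\in\Xi\mathcal M_1$, and set $G=(G_1,x)$. Then
$$I_N-GC=(I_N-G_1\tilde C)\Xi=(I_N+\tilde\Delta\tilde C)^{-1}\Xi$$
is nonsingular. The first $K-1$ columns of $\Delta=(I_N-GC)^{-1}G$ are $\Xi^{-1}\tilde\Delta\in\mathcal M_1$. So $\Delta\in\mathcal M$, and $G=\Delta(I+C\Delta)^{-1}$ belongs to $\mathcal G$.

Since $u-G=(u_1-G_1,0)$, the induction hypothesis given $x$ yields the bound. If $C=0$, fitting the last column exactly is optimal, because adding a column to $u_1-G_1$ cannot lower the determinant. Equality then holds. ∎

We now prove the proposition. Condition on the factors and transform the returns so that $\Sigma_e=I_N$. Then $S_e\sim W_N(n,I_N)$ is independent of $\hat\Phi$.

Put $\Omega=\hat\Omega(\Lambda^*)$. The matrix $u=\sqrt T\hat\Phi A(\Lambda^*)\Omega^{-1/2}$ is standard normal. Write $\sqrt T\hat\beta=\tilde b-uC_0$, with $C_0$ fixed and $\tilde b$ independent of $u$. The rows of $\tilde b$ have a positive definite covariance matrix $\Psi_b$, so $\tilde b$ has full column rank almost surely.

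For $\Lambda=\Lambda^*+\Delta_0\Omega^{1/2}$,
$$\sqrt T\hat\Phi A(\Lambda)\Omega^{-1/2}=u(I+C_0\Delta_0)-\tilde b\Delta_0.$$
Computing the covariance matrix of a row gives
$$\Omega^{-1/2}\hat\Omega(\Lambda)\Omega^{-1/2}=(I+C_0\Delta_0)'(I+C_0\Delta_0)+\Delta_0'\Psi_b\Delta_0.$$
Restrict to nonsingular $I+C_0\Delta_0$ and drop the last term. Both changes can only increase LR. The result is the infimum in Lemma A.3, with
$$\mathcal M=\tilde b\,\mathcal L\,\Omega^{-1/2},\qquad C=C_0(\tilde b'\tilde b)^{-1}\tilde b'.$$
This $\mathcal M$ has shape $(k_1,\dots,k_N)$. Applying the lemma given $\tilde b$ proves (5.1).

For the limit law, put $Y=\sqrt T\hat\Phi$. Generalized least squares gives
$$\mathrm{LR}=\min_{M\in\mathcal S}\det\big[I_N+S_e^{-1}(Y-M)\hat\Psi^{-1}(Y-M)'\big].$$
The objective is continuous and coercive in $Y-M$. As $\tau\to\infty$, the set $\mathcal S$ centered at the mean of $Y$ converges to its tangent space. The limiting problem is that of Lemma A.3 with $C=0$ and $\mathcal M=b\,\mathcal L\,\Omega^{-1/2}$, for which equality holds. ∎
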